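# ON THE SPEKTOR-LORD-WILLIS PROBLEM FOR ALIGNED PARTICLES OF UNKNOWN SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spheres of the Spektor-Lord-Willis problem are replaced by homothetic copies of an unknown convex body, not assumed symmetric, and the probe directions are recorded. The chord lengths are shown to determine both the size distribution and the shape, up to translation and point reflection. This holds among all convex shapes if the body is a polytope or is typical in the Baire sense. It holds among smooth, positively curved shapes under a finite type condition that all analytic bodies satisfy. For compact classes of smooth shapes of uniformly finite type, and for Sobolev-type classes of size densities that are not too flat at the largest size, the minimax rate known for spheres is attained without knowledge of the shape. Knowing the shape does not improve this rate.

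## 1. INTRODUCTION

Consider an opaque medium that contains translates of the bodies $xK$, $x>0$, where $K\subset\mathbb R^3$ is a convex body with surface area $4\pi$. The sizes $x$ are described by a *size measure* $Q$ on $(0,\infty)$, with $0<\int(x^2+x^3)\,dQ<\infty$. For $u\in S^2$ and $B\subset(0,\infty)$, let $\pi\gamma_{K,u}(B)$ be the area of the set of those $\xi\in u^\perp$ for which the chord $K\cap(\xi+\mathbb Ru)$ has its half-length in $B$. Up to a constant factor, the half-lengths found on a linear probe with direction $u$ have the mean measure

$$\Gamma_u=\int\gamma_{xK,u}\,dQ(x).\tag{1.1}$$

In the statistical problem $dQ=f\,d\mu$, with $d\mu(x)=x\,dx$ on $[0,1]$. One observes a Poisson process of pairs $(u,y)$ with mean measure $n\Lambda_{K,f}$, where $\Lambda_{K,f}(du,dy)=\sigma(du)\Gamma_u(dy)$ and $\sigma$ is the uniform distribution on $S^2$. Both $f$ and $K$ are unknown. Aligned particles of a common shape occur, e.g., as precipitates or voids in a single crystal.

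If $K$ is the unit ball, then $\Gamma_u$ has the density $2\int_y^1f\,d\mu$ with respect to $y\,dy$, which is the Spektor-Lord-Willis (SLW) problem. An upper bound for its convergence rate was found in [7], the matching lower bound in [16], and confidence bands in [6]. Other shapes are treated in [5], [12] and, for planar sections, in [11]. In those papers the particles are randomly oriented and their shape is given.

Conversely, if all particles have one known size, the data amount to the covariogram $g_K(\xi)=\operatorname{vol}(K\cap(K+\xi))$. Matheron asked whether it determines $K$ up to translation and point reflection. This was confirmed in the plane in [1], for three-dimensional polytopes in [2], and for all convex bodies in $\mathbb R^3$ in the recent preprint [13], which is not used below. If $K$ is known to be centrally symmetric, the numbers of chords in the various directions already determine it, by Aleksandrov's projection theorem (cf. [8] for estimation). In our problem there is no symmetry, and the covariogram is seen only through an unknown mixture of its dilations.

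The size densities will be described by the singular system of the spherical problem (see [7]).

**Proposition 1.1.** *The functions $\phi_\nu(x)=2\sin[(2\nu+1)\pi x^2/2]$, $\nu\ge0$, form an orthonormal basis of $L^2([0,1],\mu)$. Moreover, $2\int_y^1\phi_\nu\,d\mu=b_\nu\psi_\nu(y)$, where $b_\nu=2/[\pi(2\nu+1)]$ and $\psi_\nu(y)=2\cos[(2\nu+1)\pi y^2/2]$.*

For $a>1/2$ and $C>0$, the class used in [7] and [16] is

$$\mathcal F_{a,C}=\Big\{\sum_{\nu\ge0}c_\nu\phi_\nu:\ c_0=1,\ \sum_{\nu\ge1}(2\nu+1)^{2a}c_\nu^2\le C^2\Big\}.$$

Let $x_f$ be the right end of the support of $f$. Fix $\kappa\ge3$, and let $\mathcal F$ consist of the nonnegative $f\in\mathcal F_{a,C}$ with

$$\int_{x_f-\delta}^{x_f}f\,d\mu\ge\delta^\kappa,\qquad 0<\delta\le x_f/2.\tag{1.2}$$

For small $C$ this condition is automatic, because $|b_\nu\psi_\nu|\le b_0\psi_0$.

Let $h_K$ be the support function of $K$, and let $r_K(w)$ be its Hessian at $w\in S^2$, restricted to $w^\perp$. We call $K$ *smooth* if $h_K\in C^\infty(S^2)$ and $r_K$ is positive definite. The curvature function $k_K=\det r_K$ is split into its even part $e_K$ and its odd part $o_K$. Write $|o|_d(w)=\max_{i\le d}|\nabla^io(w)|$. A smooth body is of *finite type* if, for some integer $d$ and some $c>0$,

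$$|o_K|_d(w)\ge c\,\|o_K\|_\infty\qquad\text{for all }w\in S^2.\tag{1.3}$$

Thus $o_K$ either vanishes identically or has no zero of infinite order. Among smooth bodies this covers all symmetric ones, all analytic ones, and an open dense set.

A family $\mathcal K$ of smooth bodies with surface area $4\pi$ is *admissible* if it is compact in the $C^\infty$ topology of support functions and (1.3) holds with common $d$ and $c$. For a compact family, the last requirement is met if the bodies are symmetric, or if their support functions are polynomials of bounded degree on $S^2$.

We first prove that (1.1) determines $Q$ and the shape for polytopes and typical convex bodies, among all convex shapes, and for bodies of finite type, among smooth shapes (Theorem 2.4). The main result, Theorem 2.6, concerns the risk $E\|\tilde f_n-f\|^2$, with $\|\cdot\|$ the norm of $L^2([0,1],\mu)$. Its minimax rate over $\mathcal K\times\mathcal F$ is $n^{-2a/(2a+3)}$ for every admissible $\mathcal K$, exactly as for spheres. Identifiability for arbitrary convex bodies is left open.

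## 2. THE RESULTS

Let $\rho_K(u)$ be the largest half-length of a chord with direction $u$, so that $2\rho_K$ is the radial function of $K-K$. Let $\operatorname{dist}(K,L)$ be the least Hausdorff distance between $K$ and a translate of $L$ or $-L$. With $I_K(u,s)=\int y^s\,d\gamma_{K,u}$ and $M_Q(s)=\int x^{s+2}dQ$, one has

$$\int y^s\,d\Gamma_u=M_Q(s)\,I_K(u,s).\tag{2.1}$$

Standard facts of convex geometry are taken from [15]. By Cauchy's formula, $\int I_K(u,0)\,d\sigma=1$ when the surface area is $4\pi$. For smooth $K$,

$$I_K(u,0)=2\int|\langle u,w\rangle|\,e_K(w)\,d\sigma(w).\tag{2.2}$$

This transform multiplies the spherical harmonics of even degree $l$ by numbers of modulus $\asymp(1+l)^{-5/2}$ (see [10]).

The $C^j$ norm is denoted by $\|\cdot\|_j$. Constants in $\lesssim$ are uniform over the classes considered. We write $A\lessapprox\varepsilon$ if $|A|\le C_\eta\varepsilon^{1-\eta}$ for every $\eta\in(0,1)$.

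The following fact will be called *interpolation*. Suppose that a function on $S^2$, or on the unit disc, has its derivatives of each order bounded by fixed constants. Suppose also that its integral against every test function $\vartheta$ is $O(\varepsilon\|\vartheta\|_3)$, as is the case if the function itself is $O(\varepsilon)$. Then the function and each of its derivatives are $\lessapprox\varepsilon$ on the sphere, or at the centre of the disc. Indeed, convolution with a kernel of width $r$ and order $N$ bounds a derivative of order $i$ by $O(r^N+\varepsilon r^{-5-i})$.

Three lemmas on smooth bodies will be needed.

**Lemma 2.1.** *Let $K$ be smooth.*

*(a) The image of $\gamma_{K,u}$ under $y\mapsto y/\rho_K(u)$ has a density $v\,p_{K,u}(v)$ on $[0,1]$, with $p$ positive and smooth in $(u,v)$. The function $1/p$ and the derivatives of $\rho_K$ and $p$ of any given order are bounded in terms of a lower bound for $r_K$ and bounds for finitely many derivatives of $h_K$. If $h_K$ depends smoothly on real parameters, this remains true with derivatives in the parameters included.*

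*(b) If $w$ is the outer normal of $K-K$ at $2\rho_K(u)u$, then*

$$p_{K,u}(1)=4\rho_K(u)\langle w,u\rangle^2\left(\frac{e_K(w)^2-o_K(w)^2}{k_{K-K}(w)}\right)^{1/2}.$$

*(c) For odd integers $s\ge1$, $|\nabla_u^jI_K(u,s)|\le C_js^j\rho_K(u)^s$, uniformly over compact families of smooth bodies.*

*Proof.* For $\xi\in\partial K$, let $w(\xi)$ be the outer normal. Define the real number $X=X(\xi,u)$ so that $\xi-Xu$ is the other end of the chord through $\xi$, with $X=0$ for tangent lines. By transversality, $X$ is smooth where $\langle w,u\rangle\ne0$.

Let $H$ be the squared gauge of $K$ about its Steiner point. It is smooth, with positive definite Hessian, near $\partial K$. For short chords, Taylor's formula turns $H(\xi-Xu)=H(\xi)$ into
$$X\,R(\xi,u,X)=\langle\nabla H(\xi),u\rangle,$$
with $R$ smooth and positive. By the implicit function theorem, $X$ is smooth everywhere and $\langle w,u\rangle=AX$ with $A$ smooth and positive.

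The measure $\gamma_{K,u}$ is the image under $X/2$ of the measure $\pi^{-1}AX\,dS$ on $\{X>0\}\subset\partial K$. The gradient of $X$ does not vanish on $\{X=0\}$, because the Gauss map is a diffeomorphism. On $\{X>0\}$, as a function of the projection onto $u^\perp$, $X$ has a negative definite Hessian. Its only critical point there is thus a nondegenerate maximum, with value $2\rho_K(u)$.

The coarea formula now gives the asserted form of the density for $0\le v<1$. Near the maximum, the Morse lemma gives coordinates $\zeta$ in which $X=2\rho_K(u)-|\zeta|^2$. The density at the level $2\rho_K(u)-t$ is then the mean of a smooth positive function over the circle $|\zeta|=\sqrt t$. This mean is smooth and even in $\sqrt t$, hence smooth in $t$. Each step allows parameters and uses finitely many derivatives, and the nondegeneracy it needs is uniform under the stated bounds. This proves (a).

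The normals at the ends of the longest chord are $\pm w$. If $P:u^\perp\to w^\perp$ is the projection along $u$, the Hessian of $-X$ at the maximum is
$$\langle w,u\rangle^{-1}P^T[r_K(w)^{-1}+r_K(-w)^{-1}]P.$$
Its determinant is $D=\langle w,u\rangle^{-4}k_{K-K}(w)/[k_K(w)k_K(-w)]$. The projection of $\{X>2\rho_K(u)-t\}$ has area $2\pi tD^{-1/2}+o(t)$, which gives (b).

For odd $s$ one has $I_K(u,s)=(2\pi)^{-1}\int_{\partial K}(X/2)^s\langle w,u\rangle\,dS$, and (c) follows by differentiation. ∎

For two smooth bodies put $\alpha=o_K-o_L$, $\beta=o_K+o_L$ and

$$\Delta(K,L)=\sup_u|\rho_K(u)-\rho_L(u)|+\sup_{u,v}|p_{K,u}(v)-p_{L,u}(v)|.$$

**Lemma 2.2.** *For each compact family of smooth bodies there is an integer $j$ such that, for all $K,L$ in the family,*

$$\Delta(K,L)\lesssim\|e_K-e_L\|_j+\|\alpha\|_j\|\beta\|_j,$$
$$\operatorname{dist}(K,L)\lesssim\|e_K-e_L\|_j+\min(\|\alpha\|_j,\|\beta\|_j).$$

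*Proof.* Every smooth positive function on $S^2$ that is orthogonal to the linear functions is the curvature function of a smooth body, unique up to translation (see [14]). Let $\mathcal C$ be the closed convex hull of the curvature functions of the given bodies and of their reflections. It is a compact set of such functions.

Let $E_i$ be the space of $C^{i,1/2}$ functions orthogonal to the linear ones. The map $h\mapsto\det r_h$ from $E_{i+2}$ to $E_i$ is quadratic. Its derivative at a smooth body $B$ is $v\mapsto2D(r_B,r_v)$, where $D$ is the mixed discriminant. This operator is elliptic and self-adjoint.

If $D(r_B,r_v)=0$, then $\det r_v\le0$, with equality only where $r_v=0$. Since
$$\int h_B\det r_v\,d\sigma=\int vD(r_B,r_v)\,d\sigma=0$$
and $h_B>0$, the function $v$ is linear. The derivative is therefore an isomorphism. By the inverse function theorem and compactness, $k\mapsto h$ has bounded derivatives up to order $i$ on a neighbourhood of $\mathcal C$ in $E_i$. This gives the second inequality, because $k_{-L}=e_L-o_L$.

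Let $\Pi(k)$ be any of the numbers $\rho(u)$, $p_u(v)$ for the body with curvature function $k$. Take $i$ large and $j=i+1$. Apply Lemma 2.1(a) to the bodies with curvature functions $k+s\alpha/\|\alpha\|_j+t\beta/\|\beta\|_j$, with $s,t$ small. For smooth $k$ near $\mathcal C$, it shows that the mixed second derivative of $\Pi$ in the directions $\alpha,\beta$ is $O(\|\alpha\|_j\|\beta\|_j)$. In the same way, the first derivative in any direction is bounded by a multiple of the $C^j$ norm of that direction.

We may assume that $\|e_K-e_L\|_j$ is small. The function $\Psi(s,t)=\Pi(e_K+s\alpha/2+t\beta/2)$ on $[-1,1]^2$ then involves only curvature functions near $\mathcal C$. Reflection of a body does not change its chord measures, so $\Psi(-s,-t)=\Psi(s,t)$. Hence

$$\Pi(e_K+o_K)-\Pi(e_K+o_L)=\frac12\iint_{[-1,1]^2}\partial_s\partial_t\Psi=O(\|\alpha\|_j\|\beta\|_j).$$

Finally, $\Pi(e_K+o_L)-\Pi(e_L+o_L)=O(\|e_K-e_L\|_j)$. ∎

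For a single body, the covariogram gives the unordered pairs $\{k_K(w),k_K(-w)\}$; this idea comes from [4] and [3]. Mixing over sizes leaves unknown constants in the formulas, and the next lemma eliminates them.

**Lemma 2.3.** *Let $K,L$ belong to an admissible family. Suppose that $\|e_K-e_L\|_\infty$ and the oscillations over $u$ of*
$$\log\frac{\rho_K(u)}{\rho_L(u)}\quad\text{and}\quad\log\frac{p_{K,u}(1)}{p_{L,u}(1)}$$
*are at most $\varepsilon$. Then $\|\alpha\|_\infty\|\beta\|_\infty\lessapprox\varepsilon$. For $\varepsilon=0$ it suffices that $K$ is of finite type and $L$ is smooth.*

*Proof.* In Lemma 2.1(b), the normal $w$ and the factor $\rho_K\langle w,u\rangle^2k_{K-K}^{-1/2}$ do not change when $K-K$ is dilated. They are smooth functions of $u$ and of the first and second derivatives of $\log\rho_K$ at $u$. By interpolation, their values for $K$ and $L$ differ by $\lessapprox\varepsilon$. As $u\mapsto w$ is onto $S^2$, there is a number $\lambda\asymp1$ such that

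$$e_K^2-o_K^2-\lambda(e_L^2-o_L^2)\lessapprox\varepsilon\quad\text{on }S^2.$$

An odd continuous function has a zero. Evaluation at a zero of $o_K$ bounds $\lambda$ from below, and evaluation at a zero of $o_L$ bounds it from above. Thus $\lambda-1\lessapprox\varepsilon$, and so $\alpha\beta=o_K^2-o_L^2\lessapprox\varepsilon$.

On a cap of radius $r$ about $w$, replace $\alpha$ and $\beta$ by their Taylor polynomials of degree $N\ge d$. For such polynomials the supremum of a product is at least a constant, depending only on $N$, times the product of the suprema. Consequently,

$$|\alpha|_d(w)\,|\beta|_d(w)\le C_Nr^{-2d}(\|\alpha\beta\|_\infty+r^N).$$

With $r=\varepsilon^\eta$ and $N$ large, this shows that $E:=\sup_w|\alpha|_d|\beta|_d\lessapprox\varepsilon$. For $\varepsilon=0$, let $r\to0$.

We may assume that $\delta=\|o_K\|_\infty\ge\|o_L\|_\infty$; for $\varepsilon=0$ the two norms are equal. Then $\|\alpha\|_\infty,\|\beta\|_\infty\le2\delta$, which settles the case $E\ge c^2\delta^2$, with $c$ from (1.3).

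Otherwise the closed sets $\{|\alpha|_d\ge c\delta\}$ and $\{|\beta|_d\ge c\delta\}$ are disjoint. They cover $S^2$, by (1.3) and $\alpha+\beta=2o_K$. One of them is therefore the whole sphere. The other function is then bounded by $E/(c\delta)$, so that $\|\alpha\|_\infty\|\beta\|_\infty\le2E/c$. ∎

The sizes cancel from (2.1) when two directions are compared, much as the input cancels in blind multichannel deconvolution (cf. [17]). What has to be shown is that enough information about the shape survives.

**Theorem 2.4.** *Let $K,L$ be convex bodies with surface area $4\pi$, and let $Q,Q'$ be size measures. Suppose that $(K,Q)$ and $(L,Q')$ give the same $\Gamma_u$ for every $u$.*

*(a) If $K$ has a two-dimensional face whose boundary contains a segment, then $Q=Q'$ and $g_K=g_L$. If $K$ is a polytope, then also $\operatorname{dist}(K,L)=0$.*

*(b) If $K$ is smooth and of finite type and $L$ is smooth, then $Q=Q'$ and $\operatorname{dist}(K,L)=0$.*

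*(c) The conclusion of (b) holds, with $L$ arbitrary, for all $K$ in a dense $G_\delta$ set of convex bodies with surface area $4\pi$.*

*Proof.* By (2.1),

$$I_K(u,s)I_L(u',s)=I_K(u',s)I_L(u,s)\qquad\text{for all }u,u'\in S^2,\tag{2.3}$$

first for $0\le s\le1$, and then for all $s\ge0$ by analyticity. It suffices to derive the statements about the bodies from (2.3). Indeed, $g_K(tu)=\pi\int(2y-t)_+d\gamma_{K,u}(y)$ for $t\ge0$, so $g_K=g_L$ is equivalent to $I_K=I_L$. In that case $M_Q=M_{Q'}$ on $[0,1]$, and $Q=Q'$.

(a) Letting $s\to\infty$ in (2.3) shows that $\rho_K/\rho_L$ is constant. Dilation of $L$ preserves (2.3), so assume that $\rho_K=\rho_L$. Once $g_K=g_L$ is proved, Cauchy's formula shows that no dilation was needed.

Fix $u'$ and replace the size measures by those with $x^2dQ=d\gamma_{L,u'}$ and $x^2dQ'=d\gamma_{K,u'}$. These have bounded supports and, by (2.3), still give equal data. In particular,
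$$\int g_{xK}\,dQ=\int g_{xL}\,dQ'.$$

We use the singular part of a second derivative, as Rufibach and Bianchi did for a single polytope (see [2]). Let $w$ be the normal of the given face, and let $\tau=-\langle w(\xi),w\rangle\,dS(\xi)$ be the derivative of the indicator of $K$ in the direction $w$. Then $-\partial_w^2g_K=\tau*\check\tau$, where $\check\tau$ is the reflection of $\tau$.

Outside the two-dimensional faces orthogonal to $w$, the measure $|\tau|$ gives no mass to any plane orthogonal to $w$. Hence the restriction of $\tau*\check\tau$ to $w^\perp$ has the density $\sum_Fg_F$. Here $F$ runs over those faces, at most two in number, and $g_F$ is the planar covariogram. With $F'$ running over the corresponding faces of $L$, we obtain

$$\sum_F\int g_{xF}\,dQ=\sum_{F'}\int g_{xF'}\,dQ'.\tag{2.4}$$

Repeat this argument in the plane $w^\perp$, differentiating across the given segment. Let $\alpha_i$ be the lengths of the edges parallel to that segment in the faces $F$, and let $\beta_j$ be those in the faces $F'$. For almost all $t$,

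$$\sum_i\int(x\alpha_i-|t|)_+\,dQ=\sum_j\int(x\beta_j-|t|)_+\,dQ'.$$

Integration against $|t|^s$ gives $M_Q(s)\sum\alpha_i^{s+2}=M_{Q'}(s)\sum\beta_j^{s+2}$. In particular, there is at least one $\beta_j$. Together with (2.1), this yields $I_K(u,s)\sum\beta_j^{s+2}=I_L(u,s)\sum\alpha_i^{s+2}$, that is,

$$\sum_j\gamma_{\beta_jK,u}=\sum_i\gamma_{\alpha_iL,u}\qquad\text{for all }u.\tag{2.5}$$

The problem has thus been reduced to finite populations. Comparison of supports gives $\max\alpha_i=\max\beta_j$.

Suppose that $K$ or $L$ has two two-dimensional faces orthogonal to $w$, and let $u$ be the direction of a segment joining their relative interiors. The chord measure of that body in the direction $u$ has an atom. For any convex body an atom can only lie at the largest half-length, because the chord length is a concave function. Comparing atoms in (2.5), we find that $\sum\beta_j^{s+2}$ is a constant multiple of $\sum\alpha_i^{s+2}$. Hence $g_L=\lambda g_K$ for some $\lambda>0$. Every covariogram satisfies $\int g=g(0)^2$, so $\lambda=1$.

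Otherwise there is exactly one $F$ and one $F'$, and each list of lengths has at most two members. Apply (2.4) to the populations in (2.5) and compare supports. This gives $F-F=F'-F'$. The edges of this set parallel to the given segment have length $\sum\alpha_i=\sum\beta_j$. The two lists have equal sums and equal maxima, so they coincide, and $I_K=I_L$.

Finally, by [2], a polytope in $\mathbb R^3$ is determined by its covariogram among all convex bodies, up to translation and point reflection.

(b) With $s=0$, (2.3) and Cauchy's formula give $I_K(\cdot,0)=I_L(\cdot,0)$. Hence $e_K=e_L$, by (2.2). By Lemma 2.1, $I_K(u,s)\sim\rho_K(u)^sp_{K,u}(1)/s$ as $s\to\infty$. Thus (2.3) makes both logarithms in Lemma 2.3 constant. That lemma gives $k_K=k_L$ or $k_K=k_{-L}$, and Minkowski's uniqueness theorem applies.

(c) Let $\mathcal B_j$ be the set of $K$ for which (2.3) holds with some $L$ of surface area $4\pi$ that lies between the centred balls of radii $1/j$ and $j$ and has $\operatorname{dist}(K,L)\ge1/j$. This set is closed, by Blaschke's selection theorem and the continuity of $I_K(u,s)$ in $K$. By the proof of (a), it contains no polytope, so it is nowhere dense. Baire's theorem completes the proof (cf. [9] for an argument of this kind). ∎

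For estimation, part (b) is needed in a quantitative form. Regard $S^2\times(0,\infty)$ as a subset of $\mathbb R^4$, and let $\|\cdot\|_*$ be the norm dual to that of the Sobolev space $H^3(\mathbb R^4)$. It is a Hilbert norm in which point masses are bounded. The observed process $\mathcal N$ therefore satisfies

$$E\|\mathcal N/n-\Lambda_{K,f}\|_*^2\lesssim1/n.\tag{2.6}$$

**Proposition 2.5.** *Let $\mathcal K$ be admissible, $K,L\in\mathcal K$ and $f,f'\in\mathcal F$. With $\varepsilon=\|\Lambda_{K,f}-\Lambda_{L,f'}\|_*$,*

$$\Delta(K,L)+\operatorname{dist}(K,L)^2\lessapprox\varepsilon.$$

*Proof.* We may assume that $\varepsilon$ is small and, by Theorem 2.4, positive. The functions in $\mathcal F$ are uniformly bounded and have $c_0=1$, so $x_f$ is bounded away from zero. Write $M_f$ for $M_Q$. Condition (1.2) with $\delta=x_f/(s+2)$ gives

$$x_f^s(s+2)^{-\kappa}\lesssim M_f(s)\lesssim x_f^s.\tag{2.7}$$

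The marginal of $\Lambda_{K,f}$ on $S^2$ has the density $M_f(0)I_K(u,0)$ and the total mass $M_f(0)\asymp1$. By interpolation and (2.2), $\|e_K-e_L\|_j\lessapprox\varepsilon$ for every $j$.

Fix $u$ and an odd integer $s$. Put $\varrho=\max\{x_f\rho_K(u),x_{f'}\rho_L(u)\}$ and

$$\Xi(v)=\varrho^{-s}M_f(s)I_K(v,s)-\varrho^{-s}M_{f'}(s)I_L(v,s).$$

For directions $v$ in the cap $U$ of radius $1/s$ about $u$, all half-lengths are at most $\varrho(1+O(1/s))$. On this range $(y/\varrho)^s$ agrees with a compactly supported function whose $C^3$ norm is $O(s^3)$. Hence $|\int\vartheta\,\Xi\,d\sigma|\lesssim\varepsilon s^3\|\vartheta\|_3$ for $\vartheta$ supported in $U$. By Lemma 2.1(c), $|\nabla^j\Xi|\le C_js^j$ on $U$. Rescaling $U$ to the unit disc and interpolating, we obtain $\Xi(u)\lessapprox\varepsilon s^8$.

By (2.7) and Lemma 2.1(a), one of the two terms of $\Xi(u)$ is $\gtrsim s^{-\kappa-1}$. Fix a small $\eta>0$. For odd $s=O(\varepsilon^{-\eta})$, the ratio of the two terms is then $1+O(\varepsilon')$, where $\varepsilon'=\varepsilon^{1-(\kappa+10)\eta}$. The factor $M_f(s)/M_{f'}(s)$ does not depend on $u$. It follows that
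$$\ell(u,s)=\log\frac{I_K(u,s)}{I_L(u,s)}$$
has oscillation $O(\varepsilon')$ over $u$.

Take an integer $N\ge1/\eta$. Repeated integration by parts in $I_K(u,s)=\rho_K(u)^s\int_0^1v^{s+1}p_{K,u}(v)\,dv$ gives, uniformly,

$$\ell(u,s)=s\log\frac{\rho_K(u)}{\rho_L(u)}+\log\frac{p_{K,u}(1)}{p_{L,u}(1)}+\sum_{i=1}^{N-1}d_i(u)s^{-i}+O(s^{-N}).$$

Let $S\asymp\varepsilon^{-\eta}$ be odd. Evaluate $\ell(u,s)-\ell(u',s)$ at $s=S,3S,\dots,(2N+1)S$ and invert the resulting Vandermonde system in $s/S$. The first two coefficients of the expansion are seen to have oscillation $O(\varepsilon')$.

Since $\eta$ is arbitrary, Lemma 2.3 gives $\|\alpha\|_\infty\|\beta\|_\infty\lessapprox\varepsilon$. Interpolation of each factor gives $\|\alpha\|_j\|\beta\|_j\lessapprox\varepsilon$, and Lemma 2.2 completes the proof. ∎

The chord distributions of a single particle can therefore be estimated at almost the parametric rate. This is accurate enough to convert the data into data for spheres.

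**Theorem 2.6.** *Let $\mathcal K$ be admissible, and let $\mathcal F$ be the class of nonnegative functions in $\mathcal F_{a,C}$ that satisfy (1.2). There exist estimators $\hat f_n$ and constants $c_1,c_2>0$ such that, for all $n\ge1$,*

$$\sup_{K\in\mathcal K}\sup_{f\in\mathcal F}E_{K,f}\|\hat f_n-f\|^2\le c_2\,n^{-2a/(2a+3)}$$

*and, for every single $K\in\mathcal K$,*

$$\inf_{\tilde f_n}\sup_{f\in\mathcal F}E_{K,f}\|\tilde f_n-f\|^2\ge c_1\,n^{-2a/(2a+3)}.$$

*There also exist estimators $\hat K_n$ with $E_{K,f}\operatorname{dist}(\hat K_n,K)=O(n^{-1/4+\eta})$, uniformly over $\mathcal K\times\mathcal F$, for every $\eta>0$.*

*Proof.* Split the process by random thinning into two independent halves, and rename $n/2$ as $n$.

*Estimation of the shape.* From the first half, choose $(L,f')$ in a fixed countable dense subset of $\mathcal K\times\mathcal F$ so as to minimize $\|\mathcal N/n-\Lambda_{L,f'}\|_*$ up to $n^{-1/2}$. Put $\hat K_n=L$. By (2.6), $\varepsilon=\|\Lambda_{K,f}-\Lambda_{L,f'}\|_*$ satisfies $E\varepsilon^2\lesssim1/n$. Proposition 2.5 gives the last assertion. From now on we condition on the first half.

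*Estimation of $f$.* Put $F(t)=f(\sqrt t)$. Let $q_{K,u}(\tau)=p_{K,u}(\sqrt\tau)/2$ for $0\le\tau\le1$, and let it be zero for $\tau>1$. On $(0,1)$ this function is bounded above and away from zero, and $\tau q'_{K,u}(\tau)$ is bounded. For a kernel $q$, write

$$G[q](z)=\frac12\int_0^1q(z/t)F(t)\,dt.$$

Transform the points $(u_i,y_i)$ of the second half into $z_i=(y_i/\rho_L(u_i))^2$. These form a Poisson process with intensity $nG[q]$, where

$$q(\tau)=\int\lambda_u^{-1}q_{K,u}(\tau/\lambda_u)\,d\sigma(u),\qquad\lambda_u=\rho_K(u)^2/\rho_L(u)^2.$$

The function $G[q]$ is uniformly bounded and supported in a fixed bounded interval. The known kernel $q_L=\int q_{L,u}\,d\sigma$ is close to $q$: for $1/2\le\theta\le3/4$,

$$\int_0^\infty|q-q_L|\,\tau^{\theta-1}d\tau\lesssim\Delta(K,L)\lessapprox\varepsilon.\tag{2.8}$$

Indeed, for each $u$ the two kernels differ by $O(\Delta)$, except on the interval between $1$ and $\lambda_u$, whose length is $O(\Delta)$.

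Spheres correspond to $G_0=G[\mathbf 1_{[0,1]}]$. By Proposition 1.1, the coefficients of $f$ satisfy

$$b_\nu c_\nu=\int_0^1G_0(z)\psi_\nu(\sqrt z)\,dz.$$

The Mellin transform of $G[q_L]$ is that of $G_0$ multiplied by

$$\Phi_L(s)=s\int_0^1\tau^{s-1}q_L(\tau)\,d\tau=q_L(1)-\int_0^1\tau^sq_L'(\tau)\,d\tau.$$

This function is analytic for $\operatorname{Re}s>0$. In the strip $1/2\le\operatorname{Re}s\le3/4$ it tends to $q_L(1)>0$ at infinity, so it has finitely many zeros there. It is therefore bounded away from zero on some line $\operatorname{Re}s=\theta$ in the strip. Such a bound persists under small $C^1$ changes of $\int p_{L,u}\,d\sigma$. These functions lie in a $C^1$-compact set of positive functions, so $\theta=\theta(L)$ can be chosen to make the bound uniform in $L$.

Let $H_\theta=L^2((0,\infty),z^{2\theta-1}dz)$. By Plancherel's theorem, the Mellin multiplier $1/\Phi_L$ defines a uniformly bounded operator $T$ on $H_\theta$, and $TG[q_L]=G_0$. Since $|\psi_\nu|\le2$ and $\theta\le3/4$, the functionals $G\mapsto\int_0^1(TG)(z)\psi_\nu(\sqrt z)\,dz$ are uniformly bounded on $H_\theta$. They can be written as $\int G\chi_\nu\,dz$, with $\int\chi_\nu^2z^{1-2\theta}dz\lesssim1$. Define

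$$\hat c_\nu=\frac1{nb_\nu}\sum_i\chi_\nu(z_i),\qquad\hat f_n=\sum_{\nu<m}\hat c_\nu\phi_\nu.$$

Because $\theta\ge1/2$,
$$\operatorname{Var}\hat c_\nu=n^{-1}b_\nu^{-2}\int\chi_\nu^2\,G[q]\,dz\lesssim(\nu+1)^2/n.$$

The bias of $\hat c_\nu$ is $b_\nu^{-1}\int_0^1R(z)\psi_\nu(\sqrt z)\,dz$, where $R=TG[q-q_L]$. Young's inequality for multiplicative convolution and (2.8) give $\|R\|_{H_\theta}\lessapprox\varepsilon$.

If $P(z)=\sum_{\nu<m}a_\nu\psi_\nu(\sqrt z)$ with $\sum a_\nu^2=1$, then $\int_0^1P^2=2$ and $P^2\le4m$. Splitting the integral at $1/m$ gives
$$\int_0^1P^2z^{1-2\theta}dz\le\int_0^1P^2z^{-1/2}dz\le10\sqrt m.$$
By duality, the squared biases have a sum of order at most $m^{5/2}\|R\|_{H_\theta}^2$. Averaging over the first half, we get, for every $\eta\in(0,1)$,

$$E\|\hat f_n-f\|^2\lesssim m^{-2a}+m^3/n+C_\eta m^{5/2}n^{-1+\eta}.\tag{2.9}$$

Take $m\asymp n^{1/(2a+3)}$ and $\eta=1/(4a+6)$. This proves the upper bound.

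*The lower bound.* Let $K$ be known. The data are equivalent to the pairs $(u,z)$ with $z=(y/\rho_K(u))^2$, whose intensity with respect to $d\sigma\,dz$ is $nG[q_{K,u}](z)$. Fix a nonzero smooth $\vartheta$ with compact support in $(0,1)$. For $m\le i<2m$ and $\omega\in\{0,1\}^m$, put

$$\vartheta_i(t)=(3m)^{-2}\Big(\frac{d^2}{dt^2}+\frac{\pi^2}4\Big)\vartheta(3mt-i),\qquad f_\omega(x)=\phi_0(x)+\delta\sum_i\omega_{i-m+1}\vartheta_i(x^2).$$

The $\vartheta_i$ have disjoint supports in $[1/3,2/3]$ and squared norms $\asymp1/m$. They are orthogonal to $\sin(\pi t/2)$, so that $c_0=1$.

Parseval's identity for derivatives gives $\sum_{\nu\ge1}(2\nu+1)^{2l}c_\nu^2\lesssim\delta^2m^{2l}$ for even $l$. Hölder's inequality extends this to $l=a$. If $\delta$ is a sufficiently small multiple of $m^{-a}$, then $f_\omega\in\mathcal F_{a,C}$ and $f_\omega\ge\phi_0/2$. The last inequality implies (1.2), so $f_\omega\in\mathcal F$.

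Switching $\vartheta_i$ on or off changes $G[q_{K,u}](z)$ by $\pm\frac\delta2\int_z^1q_{K,u}(z/t)\vartheta_i(t)\,dt$. One integration by parts shows that this is $O(\delta/m)$ for $z\in[i/(3m),(i+1)/(3m)]$ and $O(\delta/m^2)$ elsewhere. The change vanishes for $z>2/3$, and $G[q_{K,u}]$ is bounded away from zero for $z\le2/3$.

Poisson processes with intensities $nG$ and $nG'$ have the Hellinger affinity $\exp[-\frac n2\int(\sqrt G-\sqrt{G'})^2]$. For neighbouring $\omega$ it is therefore at least $\bar\rho=\exp[-O(nm^{-2a-3})]$. By Assouad's lemma (cf. [16, Lemma 2.1]), every estimator of $\omega$ has a maximal expected Hamming error of at least $m\bar\rho^2/4$. Passing from $\tilde f_n$ to the nearest $f_\omega$ gives

$$\sup_{f\in\mathcal F}E\|\tilde f_n-f\|^2\gtrsim\frac{\delta^2}m\,m\bar\rho^2\asymp m^{-2a}\bar\rho^2.$$

With $m\asymp n^{1/(2a+3)}$ one has $\bar\rho\asymp1$, and the lower bound follows. ∎

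For analytic shapes, no family $\mathcal K$ has to be specified in advance.

**Corollary 2.7.** *There is one sequence of estimators such that*
$$\sup_{f\in\mathcal F}E_{K,f}\|\hat f_n-f\|^2=O(n^{-2a/(2a+3)})$$
*for every smooth $K$ with surface area $4\pi$ and an analytic support function. The constant may depend on $K$.*

*Proof.* Let $\mathcal K_j$ consist of the bodies with surface area $4\pi$ that have $r_K\ge1/j$, satisfy $\|h_K\|_i\le j^{i+1}i!$ for all $i$, and satisfy (1.3) with $d=j$ and $c=1/j$. These families are admissible and increasing, and they exhaust the bodies in question.

Fix a small $\eta_0>0$. Take the least $j$ for which a pair $(L,f')$ from a countable dense subset of $\mathcal K_j\times\mathcal F$ has $\|\mathcal N/n-\Lambda_{L,f'}\|_*<n^{-1/2+\eta_0}$. Use this $L$ in the construction above, and project the result onto $\mathcal F_{a,C}$. If there is no such $j$, take $\phi_0$.

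By Rosenthal's inequality in Hilbert space, $E\|\mathcal N/n-\Lambda_{K,f}\|_*^{2l}=O(n^{-l})$ for every $l$. Hence, with probability $1-O(1/n)$, the body $L$ lies in the first family that contains $K$, and $\varepsilon\le2n^{-1/2+\eta_0}$. On that event (2.9) holds with $\eta=1/(4a+6)$, provided $\eta_0$ is small enough. On its complement the loss is bounded. ∎

The lower bound in [16] rests on pairs of singular functions of a known operator. Here no singular system is available for the particles themselves, and the spherical one enters only after the data have been converted. Our bound for the error of the shape is only about $n^{-1/4}$. However, by Lemma 2.2 the odd part of the curvature affects the chords only through the product $\|\alpha\|_j\|\beta\|_j$, and this keeps the cost of the conversion within the variance term of (2.9).

The record of directions cannot be dropped from Theorem 2.4. For any two bodies $K$ and $L$, take $x^2dQ=\int d\gamma_{L,u}\,d\sigma(u)$ and $x^2dQ'=\int d\gamma_{K,u}\,d\sigma(u)$. By (2.1), the pairs $(K,Q)$ and $(L,Q')$ then give the same pooled chord length distribution.
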